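# Randomized QLP Reveals Most Ranks of Every Matrix to Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rand-QLP algorithm of Kaloorazi, Liu, Chen and de Lamare computes $A=QLP^T$ from one Gaussian matrix and three unpivoted QR decompositions. Split $L$ after row and column $k$. We say that rank $k$ is revealed within a factor $t$ if every singular value of both diagonal blocks is within a factor $t$ of the matching singular value of $A$. Existing guarantees concern one prescribed $k$, and for a general spectrum their factor grows with the number $n$ of columns. We prove that, for every matrix, the expected number of ranks not revealed within a factor $t$ is at most $27n/t^3$. Hence most ranks are revealed within an absolute constant, with no assumption on gaps, decay or size. With probability $1-\delta$, all ranks are revealed at once within $3(n/\delta)^{1/3}$, whereas known estimates and a union bound give order $(n^2/\delta)^{1/3}$. Both results are optimal up to absolute constants. We also determine the worst-case count for any number $p\ge2$ of passes over $A$, and show that the one-pass randomized URV decomposition has no such guarantee.

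**Keywords:** singular value decomposition, randomized QLP, rank-revealing decomposition, gap-free bounds, Gaussian matrices.

## 1. Introduction

A rank-revealing decomposition reduces a matrix to a triangular factor whose diagonal blocks separate the large singular values from the small ones. Such decompositions stand in for the singular value decomposition (SVD) in least squares, subspace estimation and low-rank approximation [2]. One reason to compute a full decomposition is that the truncation rank can be chosen afterwards. The analysis should therefore cover the whole range of ranks.

Classical methods rely on pivoting, which requires much data movement. Rand-QLP [1] avoids pivoting by randomization. In the experiments of [1] it follows the SVD closely over the whole range of ranks, even where the spectrum has no gap. The error bounds of [1] do not explain this, since without a gap they allow a factor of order $n$.

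### 1.1. Contributions

We improve the rank-revealing theorem [1, Theorem 1] without changing the algorithm. We bound the number of ranks at which any singular value of either diagonal block is wrong by more than a factor $t$. The bound holds for every spectrum and has two consequences. The average factor over all ranks is at most $4.5$ in expectation, and the worst factor over all ranks is $O(n^{1/3})$.

We also give a version for part of the spectrum, in which $n$ is replaced by an effective dimension. Finally, we prove matching lower bounds for every dimension, factor and number of passes $p\ge2$.

### 1.2. Organization

Section 2 recalls earlier decompositions and their guarantees. Section 3 states the algorithm and the idea of the analysis. Section 4 contains the bounds, Section 5 evaluates them in two examples, and Section 6 concludes. The theorems are proved in the appendix.

## 2. Related Work

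Let $A\in\mathbb R^{m\times n}$, $m\ge n\ge2$, have the thin SVD $A=U\Sigma V^T$, with singular values $\sigma_1\ge\dots\ge\sigma_n>0$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Arithmetic is exact.

Rank-revealing QR decompositions [3] permute the columns of $A$. For a prescribed $k$, Gu and Eisenstat [4] control all singular values of both diagonal blocks within a factor of order $\sqrt{k(n-k)}$. Stewart's QLP decomposition [5] follows a pivoted QR decomposition by a second one, applied to the transposed triangular factor.

Demmel, Dumitriu and Holtz [6] replaced the permutation by a Haar orthogonal matrix $W$ and computed $AW=QR$. For this randomized URV decomposition (RURV), Ballard, Demmel, Dumitriu and Rusciano [7] proved a tight factor of order $\sqrt{k(n-k)}/\delta$ at a prescribed rank, with failure probability $\delta$. Gopal and Martinsson [8] added power iterations to obtain PowerURV; see also [9].

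For Rand-QLP, let $L_{11}\in\mathbb R^{k\times k}$ and $L_{22}$ be the diagonal blocks of $L$. Theorem 1 of [1] states that

$$
\sigma_i\ge\sigma_i(L_{11})\ge\frac{\sigma_i}{\sqrt{1+\psi_i^4\zeta_k^2}}\quad(i\le k),\qquad \|L_{22}\|\le(1+\psi_k^2\zeta_k)\,\sigma_{k+1}. \tag{1}
$$

Here $\psi_i=\sigma_{k+1}/\sigma_i$ and $\zeta_k=\|G_2G_1^{-1}\|$, where $G_1\in\mathbb R^{k\times k}$ and $G_2\in\mathbb R^{(n-k)\times k}$ are independent standard Gaussian matrices determined by the random start. (The first bound is worded in [1] for diagonal entries, but its proof concerns the singular values of $L_{11}$.) The typical size of $\zeta_k$ is $\sqrt{k(n-k)}$; cf. [7]. Thus (1) is accurate across a very wide gap, but without a gap it is no better than the bound for RURV.

The theory of randomized subspace iteration gives more. Theorems 9.1 and 9.2 of Halko, Martinsson and Tropp [10] yield

$$
\|L_{22}\|\le(1+\zeta_k^2)^{1/6}\sigma_{k+1}. \tag{2}
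$$

Gu [11] proved gap-free lower bounds on the computed singular values, also with dimension-dependent factors. For $k$ near $n/2$, the factor in (2) is of order $(n/\delta)^{1/3}$. A union bound over $k$ raises it to order $(n^2/\delta)^{1/3}$.

Witten and Candès [12] and Epperly and Webber [14] obtained sharp worst-case bounds for the randomized SVD. Wang and Townsend [13] bounded the largest principal angle in terms of Frobenius norms of the leading and trailing parts of the spectrum. These results concern one sketch size at a time. We know of no earlier guarantee for these decompositions that covers most ranks of every matrix with a factor independent of the dimension.

## 3. The Rand-QLP Algorithm

### 3.1. Description

Let $Z_0=\Omega\in\mathbb R^{m\times n}$ be standard Gaussian. For $j=1,\dots,p$, compute the thin unpivoted QR decomposition

$$
Z_jR_j=\begin{cases}A^TZ_{j-1},& j\text{ odd},\\ AZ_{j-1},& j\text{ even},\end{cases}
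\qquad\text{and set } L=R_p^T. \tag{3}
$$

We call $p\ge2$ the number of passes. Rand-QLP is the case $p=3$, with $Q=Z_2$, $P=Z_3$ and $A=QLP^T$. Up to signs, the triangular factor of PowerURV with $q\ge1$ power steps is distributed as $R_{2q+1}$.

Our assumption of full rank loses nothing. If $A$ has rank $r<n$, then almost surely $L$ vanishes outside its leading $r\times r$ block, and the results apply to that block with $r$ in place of $n$.

### 3.2. Intuition

Group the singular values into bands of comparable size, and consider a band ending at index $a$. The split at $k=a+j$ behaves like a sketch with $j$ extra columns. Passing to orthogonal complements shows that the split at $k=a-j$ does too. The ranks at which the band is poorly resolved therefore form a short interval around $a$.

When $p\ge2$, the length of this interval depends only weakly on singular values far above or far below the band. Each singular value then contributes a bounded total amount as we sum over the bands. This is why the count is linear in $n$.

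## 4. Error Bounds and Computational Cost

Theorem 1 is the main result, and Theorem 2 localizes it to part of the spectrum. Theorem 3 treats any number of passes and proves optimality. Theorem 4 concerns a single pass.

### 4.1. Error Bounds

For $1\le k\le n-1$, write

$$
L=\begin{bmatrix}L_{11}&0\\ L_{21}&L_{22}\end{bmatrix},\quad L_{11}\in\mathbb R^{k\times k},\qquad
\rho_{k,i}=\begin{cases}\sigma_i/\sigma_i(L_{11}),& 1\le i\le k,\\ \sigma_{i-k}(L_{22})/\sigma_i,& k<i\le n.\end{cases}
$$

By interlacing, $\rho_{k,i}\ge1$. Define the rank-revealing factor and the number of poorly revealed ranks by

$$
\rho_k=\max_{1\le i\le n}\rho_{k,i},\qquad N(t)=\#\{k:\rho_k>t\}.
$$

The bounds (1) concern the indices $i\le k+1$, whereas $\rho_k$ covers all $n$ indices.

#### 4.1.1. All singular values

**Theorem 1.** *Let $L$ be computed by Rand-QLP. For every $A$ and every $t\ge1$,*

$$
\mathbb E\,N(t)=\sum_{k=1}^{n-1}\mathbb P(\rho_k>t)\le\frac{27\,n}{t^3}. \tag{4}
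$$

*Moreover, let $t\ge3$ and $M=2+3\ln(\sigma_1/\sigma_n)$. For every integer $\nu\ge0$,*

$$
\mathbb P\Big(N(t)>\frac{18\,n}{t^3}+2M(4\nu+3)\Big)\le4M\,6^{-\nu}. \tag{5}
$$

*Proof.* See Appendix 7.1.

**Corollary 1.** *For Rand-QLP, every $A$, and $\varepsilon,\delta\in(0,1)$, the following hold.*

1. *$\mathbb E\big[\frac1n\sum_{k=1}^{n-1}\rho_k\big]\le 9/2$.*
2. *With probability at least $1-\delta$, fewer than $\varepsilon n$ ranks have $\rho_k>3(\varepsilon\delta)^{-1/3}$.*
3. *With probability at least $1-\delta$, simultaneously for all $k$, all $i\le k$ and all $j\le n-k$,*

$$
\sigma_i(L_{11})\ge\frac{\sigma_i}{3(n/\delta)^{1/3}},\qquad \sigma_j(L_{22})\le3(n/\delta)^{1/3}\,\sigma_{k+j}.
$$

*Proof.* We have $\sum_k\mathbb E\rho_k=\int_0^\infty\mathbb EN(t)\,dt\le3n+27n\int_3^\infty t^{-3}dt=9n/2$. Part 2 follows from (4) and Markov's inequality. Part 3 is the case $\varepsilon=1/n$. ∎

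These statements carry over to the other outputs of the algorithm. With $\rho_0=\rho_n=1$, the diagonal entries satisfy

$$
\sigma_k/\rho_k\le|L(k,k)|\le\rho_{k-1}\sigma_k,
$$

because the modulus of a diagonal entry of a triangular matrix lies between its extreme singular values. Also, if $P_1$ holds the first $k$ columns of $P$, the nonzero singular values of $A-AP_1P_1^T$ are those of $L_{22}$. So the error of $AP_1P_1^T$ is at most $\rho_k$ times the optimal rank-$k$ error in every unitarily invariant norm.

#### 4.1.2. Part of the spectrum

For a set of consecutive indices $I=\{\alpha,\dots,\beta\}$, put

$$
N_I(t)=\#\{k:\max_{i\in I}\rho_{k,i}>t\},\qquad \gamma_j=\min\{1,\ \sigma_j/\sigma_\beta,\ \sigma_\alpha/\sigma_j\}.
$$

**Theorem 2.** *For Rand-QLP, every $A$, every such $I$ and every $t\ge3$,*

$$
\mathbb E\,N_I(t)\le\frac{27}{t^3}\sum_{j=1}^n\min\{1,\ 3(t\gamma_j)^4\}.
$$

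*Proof.* See Appendix 7.1.

The choice $I=\{1,\dots,K\}$ covers every quantity in (1) at every rank $k<K$. It is the relevant choice when $K\ll n$.

#### 4.1.3. Number of passes and optimality

**Theorem 3.** *Let $p\ge2$, $t>1$ and $T=t^{p-1}\sqrt{(p-1)(t^2-1)}$, and put $\eta=\min\{1,1/T\}$. For the factor $L$ in (3) and every $A$,*

$$
\mathbb E\,N(t)\le50\,n\eta. \tag{6}
$$

*If $\sigma_{j+1}/\sigma_j=t^{-1}\sqrt{1-1/p}$ for all $j$, then*

$$
\mathbb E\,N(t)\ge\frac{(n-1)\eta}{4},\qquad \mathbb P\big(\max_k\rho_k>t\big)\ge1-e^{-(n-1)\eta/8}. \tag{7}
$$

*When $m=n$, each inequality in (7) also holds for some $A$ if $\Omega$ is drawn from any other fixed distribution on nonsingular matrices.*

*Proof.* See Appendix 7.2.

Thus the worst-case value of $\mathbb EN(t)$ is of order $n\eta$, uniformly in $n$, $p$ and $t$. For $p=3$ we have $\eta\ge1/(\sqrt2\,t^3)$. Hence (4) is optimal up to an absolute constant, and so is part 3 of Corollary 1 for $\delta\le1/2$. Changing the distribution of $\Omega$ cannot improve either order.

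The restriction $p\ge2$ is necessary.

**Theorem 4.** *Let $\sigma_j=2^{-j}$, let $AW=QR$ be the RURV decomposition, and put $L=R^T$. For every $t\ge1$, the expected number of ranks with $\rho_k\le t$ is at most $\frac43t^2\ln n$.*

*Proof.* See Appendix 7.3.

On this matrix, one pass reveals a vanishing fraction of the ranks within any fixed factor. Two passes reveal most ranks of every matrix within a constant.

### 4.2. Computational Cost

Theorems 1 and 2 require no work beyond the $O(mn^2)$ operations of Rand-QLP. Each further pass costs one matrix product and one unpivoted QR decomposition.

Theorem 3 determines how many passes are needed to ensure $\mathbb EN(t)\le\varepsilon n$ for all $A$, where $0<\varepsilon<1$. If $t^p\ge e$, then $(p-1)(1-t^{-2})\ge(p-1)(1-e^{-2/p})\ge1-e^{-1}$, so $T\ge0.79\,t^p$. Thus $t^p\ge64/\varepsilon$ is sufficient. Conversely, $T^2\le t^{2p}\cdot2p\ln t\le t^{4p}$, so by (7) the condition $t^{2p}\ge1/(8\varepsilon)$ is necessary.

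For $1<t\le2$ and $\varepsilon\le1/16$, the required number of passes is therefore of order $\ln(1/\varepsilon)/(t-1)$. It does not depend on $n$.

## 5. Examples

The following numbers are evaluations of the bounds, not simulations.

**An arbitrary matrix with $n=10^6$.** By Theorem 1, the expected number of ranks not revealed within a factor $15$ is at most $0.008n$. With probability at least $0.9$, every rank is revealed within a factor $647$. At the same confidence and without a gap, (1) gives a factor of order $10^7$ for the single rank $n/2$. Bound (2) with a union bound gives about $2\times10^4$ for all ranks.

**The spectrum $\sigma_j=j^{-2}$, tested in [1].** Take $I=\{1,\dots,K\}$ and $c=3^{1/8}t^{1/2}K$. The sum in Theorem 2 is at most $\int_0^\infty\min\{1,(c/x)^8\}\,dx=8c/7$. Hence $\mathbb EN_I(t)\le36K\,t^{-5/2}$ for $t\ge3$, however large $n$ is.

## 6. Conclusion

For every matrix, Rand-QLP reveals all but $27n/t^3$ ranks within a factor $t$, in expectation. This gives a dimension-free guarantee at most ranks and an $O(n^{1/3})$ guarantee at all ranks together. The orders are optimal, but we have not optimized the constants. The exceptional ranks depend on $A$ and $\Omega$ and may include any prescribed rank, so (1) remains useful across a very wide gap. We have not studied $L_{21}L_{11}^{-1}$, which enters the strong rank-revealing condition of [4].

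## 7. Appendix

Throughout, $G=U^T\Omega$ is an $n\times n$ standard Gaussian matrix and $\mathcal F_k$ is the span of its first $k$ columns. The sequence $(\mathcal F_k)$ is distributed as the sequence of spans of the leading columns of a Haar orthogonal matrix. We ignore null events. For $\theta>0$, define

$$
w(u)=u^{p-1}(u-1),\qquad q_\theta(x)=\sum_{j=1}^n w(\sigma_j^2/\theta)\,x_j^2 .
$$

Differentiation shows that

$$
\max_{u\ge0}\big[-(p-1)w(u)\big]=(1-1/p)^p\in[\tfrac14,1],\quad\text{attained at }u=1-1/p. \tag{8}
$$

### 7.1. Proof of Theorems 1 and 2

#### 7.1.1. Reduction to a quadratic form

**Lemma 1.** *(a) For $i\le k$, we have $\sigma_i(L_{11})^2\ge\theta$ if and only if $q_\theta\ge0$ on some $i$-dimensional subspace of $\mathcal F_k$.*

*(b) Let $\rho'_{k,i}$ be the ratios for a matrix with singular values $\sigma'_j=1/\sigma_{n+1-j}$. The families $(\rho'_{k,i})_{i\le k}$ and $(\rho_{n-k,\,n+1-i})_{i\le k}$ have the same joint distribution.*

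*Proof.* Put $\widehat Z_j=V^TZ_j$ for odd $j$ and $\widehat Z_j=U^TZ_j$ for even $j$. Then $\widehat Z_0=G$, the matrices $\widehat Z_j$ with $j\ge1$ are orthogonal, and $\widehat Z_jR_j=\Sigma\widehat Z_{j-1}$. By induction, for $j\ge1$ the first $k$ columns of $\widehat Z_j$ span $\Sigma^j\mathcal F_k$. The remaining columns therefore span $\Sigma^{-j}\mathcal F_k^\perp$.

The last step of (3) and its inverse transpose read

$$
\Sigma\widehat Z_{p-1}=\widehat Z_pL^T,\qquad \Sigma^{-1}\widehat Z_{p-1}=\widehat Z_pL^{-1}.
$$

By the first $k$ columns of the first identity, $L_{11}$ has the singular values of $\Sigma$ restricted to $\Sigma^{p-1}\mathcal F_k$. Part (a) follows from the Courant–Fischer theorem and the identity

$$
\|\Sigma^px\|^2-\theta\|\Sigma^{p-1}x\|^2=\theta^pq_\theta(x).
$$

By the last $n-k$ columns of the second identity, $L_{22}^{-1}$ has the singular values of $\Sigma^{-1}$ restricted to $\Sigma^{-(p-1)}\mathcal F_k^\perp$. Let $\Pi$ be the permutation that reverses the coordinates, so that $\Sigma'=\Pi\Sigma^{-1}\Pi$. If $O$ is Haar distributed, so is $\Pi O\Pi$. Hence $(\Pi\mathcal F_{n-k}^\perp)_k$ has the same distribution as $(\mathcal F_k)_k$, which gives (b). ∎

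#### 7.1.2. A counting lemma for Gaussian subspaces

Fix $1\le a\le n-1$ and $\tau\ge9$. Let $B$ and $D$ be fixed diagonal matrices of orders $a$ and $n-a$, with $B$ nonsingular and $\|B\|,\|D\|\le1$. Put

$$
d=\tfrac12\big(\|B\|_F^2+\|D\|_F^2\big),\qquad
\mathcal C=\{(y,z)\in\mathbb R^a\times\mathbb R^{n-a}:\ \|Dz\|\le\tau\|B^{-1}y\|\}.
$$

Call an integer $k$ *deficient* if $1\le k\le n-1$ and $\mathcal F_k\cap\mathcal C$ contains no subspace of dimension $\min\{k,a\}$.

**Lemma 2.** *The number $Y$ of deficient integers satisfies*

$$
\mathbb EY\le12d/\tau,\qquad \mathbb P(Y>8d/\tau+4\nu+3)\le2\cdot6^{-\nu}\quad(\nu=0,1,\dots).
$$

The proof uses the matrix $G_2G_1^\dagger$ of [10], with the split index chosen freely as in [11]. We estimate its weighted norm with an independent Gaussian vector, a device of Sankar, Spielman and Teng [15] that was extended to rectangular matrices in [16]. Products of Frobenius norms like the one in (10) also govern the angle bounds of [13].

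*Proof.* Write $b=d/\tau$.

**Step 1: the deficient integers form an interval.** The spaces $\mathcal F_k$ increase with $k$. If $k<a$ is deficient, then $\mathcal F_k\not\subset\mathcal C$, so $k+1$ is deficient. If $k>a$ is deficient, then so is $k-1$. The deficient set is therefore empty or an interval containing $a$.

**Step 2: both sides of $a$ lead to the same random matrix.** Let $k=a+j$ with $j\ge0$. Split the first $k$ columns of $G$ into the first $a$ rows $G_1$ and the remaining rows $G_2$, and put $X=G_2G_1^\dagger$. Then $\mathcal F_k$ contains the $a$-dimensional space $\{(y,Xy)\}$. This space lies in $\mathcal C$ if $\|DXB\|\le\tau$.

Now let $k=a-j$. The space $\mathcal F_k^\perp$ is distributed as the range of an $n\times(n-a+j)$ standard Gaussian matrix. Represent it in this way, with first $a$ rows $H_1$ and remaining rows $H_2$, and put $X'=H_1H_2^\dagger$. Then $\mathcal F_k^\perp\supset\{(X'z,z)\}$, and hence $\mathcal F_k\subset\{(y,-X'^Ty)\}$. The last space lies in $\mathcal C$ if $\|BX'D\|\le\tau$.

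In both cases the pseudo-inverted matrix has $j$ more columns than rows. The estimates of Step 3 are symmetric in $B$ and $D$ and do not use the invertibility of $B$. They therefore bound the probability of deficiency at both $a+j$ and $a-j$.

**Step 3: tail bounds.** For a fixed unit vector $v$, the variable $\|G_1^\dagger v\|^{-2}$ has the $\chi^2_{j+1}$ distribution. Indeed, by rotation invariance we may take $v=e_1$, and the variable is then the squared distance from the first row of $G_1$ to the span of the other rows. Since $G_2$ is independent of $G_1$, an independent standard Gaussian vector $h$ satisfies

$$
\|DXBh\|\ \overset{d}{=}\ \frac{\|Dg\|\,\|Bh\|}{\chi_{j+1}}, \tag{9}
$$

where $g$ is standard Gaussian and $g,h,\chi_{j+1}$ are independent.

Let $\xi$ be the component of $h$ along a top right singular vector of $DXB$. Then $\xi$ is standard normal and independent of $X$, and $\|DXBh\|\ge\|DXB\|\,|\xi|$.

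For $j=0$, use $\mathbb P(|\xi|\ge3/4)>0.45$ and the fact that the density of $\chi_1$ is at most $\sqrt{2/\pi}$. By (9),

$$
\mathbb P(\|DXB\|>\tau)\le\frac{1}{0.45}\sqrt{\frac2\pi}\,\frac{4}{3\tau}\,\|D\|_F\|B\|_F\le2.4\,b. \tag{10}
$$

For $j=2l$ with $l\ge1$, we use

$$
\mathbb E\,\xi^{2l}=(2l-1)!!,\qquad \mathbb E\,\chi_{2l+1}^{-2l}=1/(2l-1)!!.
$$

With $S=\|Dg\|^2$, Gaussian integration by parts and $\|D\|\le1$ give

$$
\mathbb ES^{i+1}=\|D\|_F^2\,\mathbb ES^i+2i\,\mathbb E\big[\|D^2g\|^2S^{i-1}\big]\le(\|D\|_F^2+2i)\,\mathbb ES^i .
$$

The same holds for $\|Bh\|^2$. Taking moments in (9) and using the arithmetic–geometric mean inequality, we obtain

$$
\mathbb E\|DXB\|^{2l}\le\prod_{i=0}^{l-1}\frac{(\|D\|_F^2+2i)(\|B\|_F^2+2i)}{(2i+1)^2}\le\prod_{i=0}^{l-1}\Big(\frac{d+2i}{2i+1}\Big)^2 .
$$

Since $\tau\ge9$, Markov's inequality gives

$$
\mathbb P(\|DXB\|>\tau)\le\pi_l^2,\qquad \pi_l=\prod_{i=0}^{l-1}\frac{b+2i/9}{2i+1}. \tag{11}
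$$

**Step 4: decay of $\pi_l$.** Let $l_0=\max\{1,\lceil2b-1\rceil\}$, so that $b\le(l_0+1)/2$. By the arithmetic–geometric mean inequality,

$$
\prod_{i=0}^{l_0-1}(b+2i/9)\le\Big(\frac{11l_0+7}{18}\Big)^{l_0}\le(2l_0-1)!! .
$$

The second inequality is checked directly for $l_0\le3$. For $l_0\ge4$ it follows from $(11l_0+7)/18\le2l_0/e$ and $(2l-1)!!\ge(2l/e)^l$. The latter holds because concavity gives $\sum_{i<l}\ln(2i+1)\ge\frac12\int_0^{2l}\ln x\,dx$. Thus $\pi_{l_0}\le1$.

For $i\ge l_0$, the $i$-th factor in (11) is at most $(13i+9)/(36i+18)\le11/27<6^{-1/2}$. Therefore

$$
\pi_{l_0+\nu}^2\le6^{-\nu}\pi_{l_0}^2\le6^{-\nu}. \tag{12}
$$

**Step 5: summation.** By Step 1, bound (10) applies to $a$ and $a\pm1$. Likewise, (11) applies to $a\pm2l$ and $a\pm(2l+1)$. Hence

$$
\mathbb EY\le3\min\{1,2.4b\}+4\sum_{l\ge1}\min\{1,\pi_l^2\}.
$$

If $b\le1$, then $l_0=1$ and $\pi_1=b$, so (12) gives $\mathbb EY\le7.2b+4.8b^2\le12b$. If $b>1$, then $l_0<2b$, and

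$$
\mathbb EY\le3+4(l_0-1)+4.8\le8b+3.8\le12b.
$$

Finally, let $l=l_0+\nu$. With probability at least $1-2\cdot6^{-\nu}$, neither of $a\pm2l$ is deficient. In that case Step 1 gives $Y\le4l-1\le8b+4\nu+3$. ∎

#### 7.1.3. Summing over the spectrum

**Lemma 3.** *Let $p\ge2$ and $t>e^{1/p}$, and suppose that*

$$
\tau:=\sqrt{(p-1)\,w(t^2e^{-2/p})}=\frac{t^p}{e}\sqrt{(p-1)\big(1-e^{2/p}t^{-2}\big)}\ \ge 9. \tag{13}
$$

*For $I=\{\alpha,\dots,\beta\}$, put $c_j=\min\{1,\ p(t\gamma_j)^{2p-2}\}$. Then*

$$
\mathbb EN_I(t)\le\frac{12}{\tau}\sum_{j=1}^nc_j .
$$

*Proof.* Let $N^-$ count the ranks $k$ with $\rho_{k,i}>t$ for some $i\in I$, $i\le k$. Let $N^+$ be the corresponding count for $i>k$. Then $N_I(t)\le N^-+N^+$. The sum $\sum_jc_j$ is unchanged when the singular values are inverted and all indices, including those of $I$, are reversed. By Lemma 1(b), it suffices to prove $\mathbb EN^-\le(6/\tau)\sum_jc_j$.

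**One band.** Put $\mu_j=p\ln\sigma_j$, and for real $s$ let

$$
I_s=\{i\in I:\ s\le\mu_i<s+1\}.
$$

Suppose that $I_s$ is nonempty. Set

$$
a=\max I_s,\qquad \theta=t^{-2}e^{2(s+1)/p},\qquad u_j=\sigma_j^2/\theta=t^2e^{-2/p}\,e^{2(\mu_j-s)/p}.
$$

Every $i\in I_s$ satisfies $\theta>\sigma_i^2/t^2$. Define diagonal matrices $B$ and $D$ with nonnegative entries by

$$
B_j^2=e^{-2(\mu_j-s)}\quad(j\le a),\qquad D_j^2=(p-1)\max\{0,-w(u_j)\}\quad(j>a).
$$

We have $\|B\|\le1$ because $\mu_j\ge s$ for $j\le a$, and $\|D\|\le1$ by (8).

The inequality $w(cu)\ge c^pw(u)$ for $c\ge1$ and $u>0$ gives $(p-1)w(u_j)\ge\tau^2B_j^{-2}$ for $j\le a$. Therefore

$$
(p-1)\,q_\theta(y,z)\ge\tau^2\|B^{-1}y\|^2-\|Dz\|^2,
$$

and $q_\theta\ge0$ on $\mathcal C$.

Suppose $a<n$, and let $Y_s$ and $d_s$ be the quantities of Lemma 2 for these $a$, $B$ and $D$. If $k$ is not deficient, Lemma 1(a) gives $\sigma_i(L_{11})^2\ge\theta$ for all $i\le\min\{k,a\}$. In particular, $\rho_{k,i}<t$ for all $i\in I_s$ with $i\le k$.

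If $a=n$, then $q_\theta\ge0$ everywhere, and the same conclusion holds for every $k$. In that case, and also when $I_s$ is empty, put $Y_s=d_s=0$.

**All bands.** For each $o\in[0,1)$, the sets $I_s$ with $s\in o+\mathbb Z$ partition $I$. Hence

$$
N^-\le\sum_{s\in o+\mathbb Z}Y_s. \tag{14}
$$

Apply Lemma 2 and average over $o$ to obtain

$$
\mathbb EN^-\le\frac{12}{\tau}\int_{\mathbb R}d_s\,ds.
$$

We now bound the contribution of each index $j$ to this integral.

The index $j$ occurs in $B$ only if $j\le\beta$ and $s\le\min\{\mu_j,\mu_\alpha\}$. Its contribution to $\int\|B\|_F^2\,ds$ is thus at most

$$
\int_{-\infty}^{\min\{\mu_j,\mu_\alpha\}}e^{-2(\mu_j-s)}\,ds=\tfrac12\gamma_j^{2p}\le\tfrac12c_j .
$$

The index $j$ occurs in $D$ only if $j>\alpha$ and $s>\mu_\beta-1$. The latter condition means $u_j<(t\sigma_j/\sigma_\beta)^2$. Substitute $u=u_j$, for which $|ds|=\frac p2\,du/u$. The contribution of $j$ to $\int\|D\|_F^2\,ds$ is at most

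$$
\frac{p(p-1)}2\int_0^{\min\{1,(t\sigma_j/\sigma_\beta)^2\}}u^{p-2}(1-u)\,du
\le\tfrac12\min\{1,\ p(t\sigma_j/\sigma_\beta)^{2p-2}\}=\tfrac12c_j .
$$

Consequently

$$
\int_{\mathbb R}d_s\,ds\le\tfrac12\sum_jc_j, \tag{15}
$$

which gives the required bound on $\mathbb EN^-$. ∎

#### 7.1.4. Completion of the proofs

Let $p=3$ and $t\ge3$. By (13),

$$
\tau\ge\frac{t^3}{e}\sqrt{2\big(1-e^{2/3}/9\big)}\ge\frac49t^3\ge12 .
$$

Lemma 3 now gives Theorem 2. Taking $I=\{1,\dots,n\}$ gives (4) for $t\ge3$. For $t<3$, bound (4) holds because $N(t)<n$.

To prove (5), take $I=\{1,\dots,n\}$ again. By (15), there is a deterministic offset $o$ with $\sum_{s\in o+\mathbb Z}d_s\le n/2$. At most $\mu_1-\mu_n+2=M$ of its bands are nonempty. Apply the tail bound of Lemma 2 to each of them. By (14), except with probability $2M6^{-\nu}$,

$$
N^-\le\frac{4n}{\tau}+M(4\nu+3)\le\frac{9n}{t^3}+M(4\nu+3).
$$

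By Lemma 1(b), the same statement holds for $N^+$. Adding the two bounds proves (5). ∎

### 7.2. Proof of Theorem 3

*Upper bound.* If $T\le50$, then (6) follows from $N(t)<n$. Suppose that $T>50$. Then $t^p>e^3$, since otherwise

$$
T^2=(p-1)t^{2p}(1-t^{-2})\le t^{2p}\cdot2p\ln t\le6e^6<2500 .
$$

It follows that

$$
1-e^{2/p}t^{-2}\ge1-t^{-4/3}\ge\tfrac23(1-t^{-2}),
$$

where the second step uses the concavity of $x^{2/3}$. Hence $\tau\ge\sqrt{2/3}\,T/e\ge0.3\,T>9$, and Lemma 3 gives $\mathbb EN(t)\le40n/T$.

*Lower bounds.* Fix $k$. Choose a unit vector $v\in\mathbb R^k$ in the null space of the leading $(k-1)\times k$ block of $G$, as a measurable function of that block. For $k=1$, take $v=1$. Put

$$
x=G(:,1\!:\!k)\,v\in\mathcal F_k. \tag{16}
$$

Then $x_1=\dots=x_{k-1}=0$. Conditionally on the first $k-1$ rows of $G$, the entries $x_k,\dots,x_n$ are independent standard normal variables.

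Take $\theta=\sigma_k^2/t^2$. For the stated spectrum, $\sigma_{k+1}^2/\theta=1-1/p$, and $w(\sigma_j^2/\theta)<0$ for all $j>k$. By (8),

$$
(p-1)\,q_\theta(x)\le T^2x_k^2-\tfrac14x_{k+1}^2 .
$$

By Lemma 1(a) with $i=k$, the event $\mathcal E_k=\{2T|x_k|<|x_{k+1}|\}$ implies $\rho_k>t$. Its probability is

$$
\frac2\pi\arctan\frac1{2T}\ge\frac12\min\Big\{1,\frac1{2T}\Big\}\ge\frac\eta4 .
$$

Summing over $k$ gives the first inequality in (7).

The event $\mathcal E_k$ is determined by the first $k+1$ rows of $G$ and is independent of the first $k-1$ rows. Hence $\mathcal E_1,\mathcal E_3,\mathcal E_5,\dots$ are independent. There are $\lfloor n/2\rfloor\ge(n-1)/2$ of them, so

$$
\mathbb P\big(\max_k\rho_k\le t\big)\le(1-\eta/4)^{(n-1)/2}\le e^{-(n-1)\eta/8}.
$$

*Other distributions.* Let $m=n$ and $A=U\Sigma$, with the same $\Sigma$ and with $U$ Haar distributed and independent of $\Omega$. For any nonsingular $\Omega$, the spans of the leading columns of $U^T\Omega$ are distributed as $(\mathcal F_k)$. The proof of Lemma 1 shows that the factors $\rho_k$ depend only on these spans and on $\Sigma$. Thus both inequalities in (7) hold on average over $U$, and each holds for some fixed $U$. ∎

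### 7.3. Proof of Theorem 4

The block $L_{11}$ has the singular values of $\Sigma$ restricted to the span of the first $k$ columns of $V^TW$. This span is distributed as $\mathcal F_k$. Use the vector $x$ from (16). By the symmetry of $x_k,\dots,x_n$,

$$
\mathbb E\,\sigma_k(L_{11})^2\le\mathbb E\,\frac{\sum_{j\ge k}\sigma_j^2x_j^2}{\sum_{j\ge k}x_j^2}=\frac{\sum_{j\ge k}\sigma_j^2}{n-k+1}\le\frac{4\sigma_k^2}{3(n-k+1)} .
$$

If $\rho_k\le t$, then $\sigma_k(L_{11})^2\ge\sigma_k^2/t^2$. By Markov's inequality, this has probability at most $4t^2/(3(n-k+1))$. Summing over $1\le k\le n-1$ and using $\sum_{i=2}^n1/i\le\ln n$ proves the theorem. ∎
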